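# Dimension-Free Counterfactual Bounds for Continuous Outcomes from Level-Set Curvature and Random Linear Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual query involves the outcomes of one unit under two treatments, while data show only one of them. Melnychuk, Frauen and Feuerriegel proposed to constrain such queries through the curvature of the level sets of the structural functions. This allows many latent causes, but leaves an identification gap even at zero curvature. We show that the gap can be made arbitrarily small with a number of proxies that does not depend on the number of latent causes.

We assume Gaussian latent noise of any dimension $d$, overlap, and level sets with root-mean-square curvature at most $K$. The $m$ proxies are linear in the noise, with unknown independent standard Gaussian loadings. Hidden confounding is allowed. The observational distribution then determines each value of the joint distribution function of the potential outcomes up to an error $O((1+K)m^{-1/4})$, on average over the loadings and uniformly in $d$. Capped at one, this rate is minimax optimal in both $K$ and $m$ over our model class, which also permits independent private noise. The proof constructs signed weights under which the observed population imitates a single random unit. The dimension reappears in the sample size: for fixed small error and a fixed, sufficient number of proxies, $d^{O((1+K)^2)}$ observations suffice and order $d^{K^2/2}$ are necessary.

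## 1 Introduction

Counterfactual inference asks what would have happened to a unit whose actual outcome is known. For example: *how would the patients who did badly without a drug have done with it?* Even a randomized trial does not answer this question. It reveals the distribution of each potential outcome, but not how the two are coupled.

Two approaches to point identification are common. (1) The first restricts the structural causal model (SCM) so that the outcome determines the latent noise [2, 3]. (2) The second uses proxies that are rich enough to resolve the latent variables [7–10]. Both are hard to justify when an outcome has far more causes than anyone can measure. Melnychuk et al. [1] therefore allowed noise of arbitrary dimension and bounded the curvature of the level sets instead. They observed that their Curvature Sensitivity Model (CSM) does not give point identification, even with flat level sets. They left hidden confounding for future work.

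In this paper, we ask whether counterfactuals can be determined accurately when almost all of the latent noise stays hidden. We show that they can, provided that the level sets have bounded curvature and a few covariates load on the latent causes at random. These covariates may explain an arbitrarily small share of the outcome's variance.

The idea is that the loadings of a proxy form a vector in the latent space, so they can be read as the noise of an imaginary unit. We construct weights, computed from the proxies alone, that approximately evaluate the structural functions at such *synthetic units*. The same unit is evaluated under both treatments, which reveals the coupling.

Our **main contributions** are as follows. They assume Gaussian noise, overlap, curvature at most $K$, and random linear proxies.

1. We determine the minimax error with which the observational distribution gives counterfactual probabilities, allowing hidden confounding and private noise. It is of order $\min\{1,(1+K)(m^{-1/4}+\sqrt\delta)\}$, where $\delta$ bounds the anisotropy of the Gaussian loadings (Theorem 1).
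2. We introduce synthetic unit weights (Theorem 2). For bounded outcomes without private noise, they approximately recover both potential outcomes of a random unit (Corollary 2). A dimension-free polynomial rate persists for isotropic non-Gaussian loadings with bounded third moments (Proposition 1).
3. We show that, for $K\ge1$, fixed small error and fixed $m$, the required sample size is polynomial in $d$ with an exponent of order $K^2$ (Theorem 3).

## 2 Related Work

**(1) Counterfactual identification without proxies.** Point identification follows from monotone or transport-based mechanisms [2, 3], or from direct restrictions on the coupling [4, 5]. Marginal distributions alone give bounds [6]. We take from [1] the setting of high-dimensional noise and the use of level-set curvature. We do not use the theorems of [1].

**(2) Identification with proxies.** Carneiro, Hansen and Heckman [7] identify joint distributions of potential outcomes in factor models with more measurements than factors. Nonparametric results rely on completeness or rank conditions [8–10]. Our proxies are not complete when $m<d$, since the noise orthogonal to the loadings is independent of them.

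**(3) Identification by genericity.** Altonji, Elder and Taber [11] treat the observed covariates as a random sample of all determinants of a linear index; see also [12]. Related ideas appear in spectral tests for confounding [13] and in the estimation of genetic correlations [14]. We adopt this design-based view. Example 1 below is essentially the linear argument of that literature.

**(4) Gaussian analysis.** The closest technique is that of Ghazi, Kamath and Raghavendra [15], who preserve correlations of polynomials by restricting them to a random subspace. We cannot restrict the unknown functions, since we see only their conditional expectations. We approximate the restriction by off-diagonal sums, as in Itô's multiple integral [16]. The link between surface area and noise sensitivity is due to Ledoux [17] and was used for learning in [18]. Our sample-size lower bound uses moment matching in hidden directions, as in [19].

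**Research gap.** We know of no earlier result that determines nonparametric counterfactual distributions to any given accuracy from a number of proxies independent of the latent dimension.

## 3 Counterfactual Identification with Random Proxies

### 3.1 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the standard normal distribution function, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

**Definition 1 (SCMs with $d$-dimensional shared noise).** Let $U\in\mathbb R^d$ and $\varepsilon_A,\varepsilon_0,\varepsilon_1$ be independent standard Gaussian vectors. The treatment, potential outcomes and factual outcome are
$$A=\mathbf 1\{f_A(U,\varepsilon_A)>0\},\qquad Y_a=f_Y(a,U,\varepsilon_a),\qquad Y=Y_A .$$
We require *overlap*: $\eta\le \mathbb P(A=1\mid U)\le1-\eta$ almost surely, for a known $\eta\in(0,\frac12]$. We call the $\varepsilon$'s *private noise*. The SCM is *fully shared* if $f_Y$ does not depend on $\varepsilon_a$.

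The SCMs of [1] are fully shared and have $A$ independent of $U$. Their uniform noise is $\Phi(U)$, applied coordinatewise. Independence of $\varepsilon_0$ and $\varepsilon_1$ is the usual factor-model assumption [7], and it is vacuous for fully shared SCMs.

**Definition 2 (Random linear proxies).** We also observe
$$X_i=\langle g_i,U\rangle+\nu_i,\qquad i=1,\dots,m .$$
The errors $\nu_i$ are centered, square-integrable, and independent of each other and of everything else. The loadings are $g_i=M_i\xi_i$. Here the $\xi_i\sim N(0,I_d)$ are independent and are drawn once for the whole population, independently of the SCM. The matrices $M_i$ are deterministic and satisfy $\|M_i-I_d\|_{\rm op}\le\delta$.

The loadings, the matrices and the error distributions are unknown. The matrices may depend on the SCM, so $\delta$ is a sensitivity parameter for departures from isotropy. We write $\mathbb P,\mathbb E$ for the population with fixed loadings, and $\mathbf E$ for expectation over the loadings.

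### 3.2 Non-Identifiability and the Role of Proxies

**Task: counterfactual inference.** Given $\mathbb P(X,A,Y)$ and fixed $a',y_0,y_1$, we want to determine
$$\Theta=\mathbb P(A=a',\,Y_0\le y_0,\,Y_1\le y_1).$$
These numbers specify the joint law of $(A,Y_0,Y_1)$. A *rule* is a measurable function of $\mathbb P(X,A,Y)$. The error of a rule $\widehat\Theta$ is $\mathbf E|\widehat\Theta-\Theta|$.

**Example 1 (Flat level sets).** Let $A$ be randomized, $\delta=0$, and $Y_a=\langle\beta_a,U\rangle$ with $|\beta_a|=1$. Then $\mathbb E(Y_1\mid A=0,Y=y')=\langle\beta_0,\beta_1\rangle y'$, and $\mathbb P(A,Y)$ says nothing about $\langle\beta_0,\beta_1\rangle$. On average, the proxies explain at most a fraction $m/d$ of the variance of $Y_a$. Nevertheless, the observable quantity
$$\frac1m\sum_{i=1}^m\mathbb E(X_iY\mid A=0)\,\mathbb E(X_iY\mid A=1)=\frac1m\sum_{i=1}^m\langle g_i,\beta_0\rangle\langle g_i,\beta_1\rangle$$
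has mean $\langle\beta_0,\beta_1\rangle$ and variance at most $2/m$.

The example also shows why the error is averaged over the loadings. If all loadings happen to be orthogonal to $\beta_0$ and $\beta_1$, the proxies are useless.

## 4 Mean-Square Curvature Sensitivity Model

Let $f\in C^2(\mathbb R^q)$. At a non-critical point, let $\kappa_1,\dots,\kappa_{q-1}$ be the principal curvatures of the level set of $f$. We say that $f$ *has curvature at most $K$* if the $r$-neighborhood of its critical set has $\gamma$-measure $o(r^2)$ as $r\to0$, and
$$\int\sum_{j}\kappa_j^2\,d\gamma\le K^2 .$$
The first condition holds, for example, if the critical points lie in finitely many affine subspaces of codimension at least three.

**Assumption K.** The functions $f_A$, $f_Y(0,\cdot)$ and $f_Y(1,\cdot)$ have curvature at most $K$ as functions of all their noise arguments.

Unlike Assumption $\kappa$ of [1], this bounds the mean of the sum of squared curvatures, and it uses Gaussian coordinates. It does not require monotonicity, a Lipschitz bound, or that individual causes be weak. For example, it holds for $u_2+\psi(u_1)$ whenever $|\psi''|\le K$. It is also preserved by rotating the noise and by smoothly reparametrizing the outcome.

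**Lemma 1 (Curvature controls noise sensitivity).** *Let $f$ have curvature at most $K$, and let $N\ge1$. Let $x,\tilde x$ be independent standard Gaussian vectors, and put $x'=e^{-1/N}x+(1-e^{-2/N})^{1/2}\tilde x$. For every $y$,*
$$\mathbb P\big(\mathbf 1\{f(x)\le y\}\ne\mathbf 1\{f(x')\le y\}\big)\le\frac{1+K}{\sqrt N}.\tag{1}$$

**Remark 1.** Our upper bounds use Assumption K only through (1). Inequality (1) also holds for $f=\tilde f\circ\Phi$ if $\tilde f$ is $C^1$ on the open unit cube and its level sets have $(q-1)$-dimensional measure at most $2(1+K)$. Hyperplane sections of the cube have measure at most $\sqrt2$ [20]. Thus mechanisms of [1] whose level sets are single hyperplane sections are covered with $K=0$.

We now state the main result.

**Theorem 1 (Dimension-free minimax error).** *Let $m\ge4$, $K\ge0$ and $\delta\in[0,\frac12]$, and put*
$$R=\min\big\{1,\ (1+K)(m^{-1/4}+\sqrt\delta)\big\}.$$

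*(a) There is a rule $\widehat\Theta$, depending on neither $d$ nor $K$, such that $\mathbf E|\widehat\Theta-\Theta|\le C_\eta R$ for every $d$ and every model satisfying Definitions 1 and 2 and Assumption K.*

*(b) For all sufficiently large $d$, every rule has error at least $cR$ on some such model. This remains true with randomized treatment and no measurement error.*

With isotropic loadings, order $(1+K)^4/\epsilon^4$ proxies are therefore necessary and sufficient for a small error $\epsilon$ uniformly in $d$. The theorem also gives intervals for the expected counterfactual outcome of the [un]treated, ECOU [ECOT], when the factual outcome lies in a window.

**Corollary 1 (Shrinking intervals for ECOU [ECOT]).** *In the setting of Theorem 1(a), let $a\ne a'$ and $Y_a\in[y_-,y_+]$. Let $B=(y',y'']$ have $p_B=\mathbb P(A=a',Y\in B)>0$. There is a rule $\widehat Q$ such that, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$ over the loadings,*
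$$\big|\widehat Q-\mathbb E(Y_a\mid A=a',Y\in B)\big|\le\frac{C_\eta(y_+-y_-)}{\alpha\,p_B}\,R .$$

## 5 Synthetic Unit Weights

**Construction.** Put $\Sigma_{ij}=\mathbb E(X_iX_j)$. For $I\subseteq\{1,\dots,m\}$, let $H_I$ be the coefficient of $\prod_{i\in I}t_i$ in
$$\exp\Big(\sum_it_iX_i-\sum_{i<j}t_it_j\Sigma_{ij}\Big).$$
These are Wick products: $H_\emptyset=1$, $H_{\{i\}}=X_i$, $H_{\{i,j\}}=X_iX_j-\Sigma_{ij}$, and so on. Fix an integer $1\le N\le\sqrt m$. For $s\in\{-1,1\}^m$, write $s_I=\prod_{i\in I}s_i$ and define
$$W_s=\sum_{|I|\le N}m^{-|I|/2}s_IH_I,\qquad Z_s=\frac1{\sqrt m}\sum_{i=1}^ms_i\xi_i .$$
The weight $W_s$ is observable. The *synthetic unit* $Z_s$ is not, but over the draw of the loadings it has the same law as $U$. We write $\operatorname{Av}_s$ for the average over all sign vectors.

A *basic event* is an event $D$ of the form $\{A=a\}$ or $\{A=a,Y\le y\}$. Put
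$$h_D(u)=\mathbb P(D\mid U=u),\qquad \widehat h_D(s)=\mathbb E(W_s\mathbf 1_D).$$
The next theorem says that weighting by $W_s$ imitates conditioning on the entire latent vector.

**Theorem 2 (Weighting imitates conditioning).** *Assume Definitions 1 and 2 and Assumption K, with $m\ge4$ and any $\delta\ge0$. Put $\tau=(1+K)/\sqrt N$.*

*(a) For every basic event $D$ and every $s$,*
$$\mathbf E\,|\widehat h_D(s)-h_D(Z_s)|^2\le36\,e^{2N\delta}\tau .$$

*(b) For basic events $D_1,\dots,D_p$ and $\Psi\in C_c^\infty(\mathbb R^p)$,*
$$\mathbf E\,\Big|\operatorname{Av}_s\Psi\big(\widehat h_{D_1}(s),\dots,\widehat h_{D_p}(s)\big)-\mathbb E\,\Psi\big(h_{D_1}(U),\dots,h_{D_p}(U)\big)\Big|\le C_\Psi\, e^{2N\delta}\tau .$$

Applying (a) directly would give only $\sqrt\tau$ in (b). The optimal rate needs a further cancellation in the average over $s$.

**The rule.** Take
$$D_1=\{A=0,Y\le y_0\},\qquad D_2=\{A=1,Y\le y_1\},\qquad D_3=\{A=1-a'\}.$$
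Fix $\Psi\in C_c^\infty(\mathbb R^3)$ that equals $x_1x_2/x_3$ on $[0,1]^2\times[\eta,1]$. The rule in Theorem 1 is
$$\widehat\Theta=\operatorname{Av}_s\Psi\big(\widehat h_{D_1}(s),\widehat h_{D_2}(s),\widehat h_{D_3}(s)\big),\qquad N=\lfloor\min\{\sqrt m,1/\delta\}\rfloor .\tag{2}$$

**Corollary 2 (Both potential outcomes of one unit).** *In the setting of Theorem 2, suppose that the SCM is fully shared and that the outcomes lie in $[y_-,y_+]$. Define*
$$\widehat Y_a(s)=y_-+\int_{y_-}^{y_+}\mathbf 1\big\{\widehat h_{\{A=a,Y\le y\}}(s)<\eta/2\big\}\,dy .$$
*Then, for both values of $a$ and the same unit $Z_s$,*
$$\mathbf E\,|\widehat Y_a(s)-f_Y(a,Z_s)|\le144\,\eta^{-2}(y_+-y_-)\,e^{2N\delta}\tau .$$

**Other loadings.** Definition 2 can be relaxed in two ways.

**Proposition 1.** *Assume Definition 1 and Assumption K, and modify Definition 2 as stated.*

*(a) Suppose that $\nu_i=0$ and $g_i=\sigma\xi_i$ with unknown $\sigma>0$. Then a rule that knows neither $\sigma$ nor $d$ has error at most $C_\eta(1+K)m^{-1/4}$.*

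*(b) Suppose that the $g_i$ are independent and centered, with identity covariance and $\mathbf E|\langle g_i,\theta\rangle|^3\le L$ for all unit vectors $\theta$. Then some rule satisfies $\mathbf E|\widehat\Theta-\Theta|^2\le C_\eta(L+K)m^{-1/14}$ for every $d$.*

**Finite samples.** The number of proxies does not depend on $d$, but the number of observations must.

**Theorem 3 (Curvature sets the exponent of the sample size).** *Assume Definitions 1 and 2 and Assumption K, with $K>0$, $\delta=0$ and $\mathbb E\nu_i^2\le d$. Suppose that we observe $n$ independent copies of $(X,A,Y)$.*

*(a) For every $\epsilon\in(0,1)$, there is an integer $N\le C_\eta(1+K)^2/\epsilon^2$ such that $m=N^2$ proxies and $n\ge C_{\epsilon,K,\eta}\,d^N$ observations suffice to estimate $\Theta$ with expected error at most $\epsilon$.*

*(b) Fix $m$, and let $n=o(d^{K^2/2})$ as $d\to\infty$. There are two fully shared SCMs with a fair randomized treatment whose samples have total variation distance tending to zero. In both, $Y_0$ is continuous and symmetric. In one, $Y_1=Y_0$, and in the other, $Y_1=-Y_0$.*

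## 6 Discussion

**Limitations.** The proxy model is a substantive assumption. Every source of dependence among $A$, $Y_0$ and $Y_1$ must enter the proxies linearly and nearly isotropically. The guarantees hold over the draw of the loadings. They concern distribution functions and windows, so ECOU [ECOT] at a single factual value needs an additional continuity assumption.

Theorem 1(b) uses private outcome noise, and we do not determine the optimal population rate for the fully shared subclass. Beyond Remark 1, we prove nothing under curvature bounds in cube coordinates. Finally, Theorem 3 shows that estimation is expensive unless $K$ or $d$ is small.

**Conclusion.** Under bounded curvature and random linear proxies, counterfactual distributions can be determined accurately without recovering the latent noise. The number of proxies needed is governed by the curvature of the mechanisms and is independent of the number of latent causes.

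## Appendix A: Background on Gaussian Space

We use the following standard facts [21, 22]. Here $\|\cdot\|$ is the $L^2(\gamma)$ norm and $\|\cdot\|_F$ is the Frobenius norm.

**Hermite expansion.** Every $h\in L^2(\gamma)$ is an orthogonal sum $\sum_kh_k$ of Hermite components of degree $k$, and $h_k(-u)=(-1)^kh_k(u)$. If $U,U'$ are $\rho$-correlated standard Gaussian vectors, then
$$\mathbb E|h(U)-h(U')|^2=2\sum_k(1-\rho^k)\|h_k\|^2.\tag{3}$$
The functions $e_z(u)=\exp(\langle z,u\rangle-|z|^2/2)$ span a dense subspace, and $\langle(e_z)_k,(e_{z'})_k\rangle=\langle z,z'\rangle^k/k!$. The symmetric $k$-linear form $T_k^h=\nabla_z^k\langle h,e_z\rangle|_{z=0}$ satisfies $\|T_k^h\|_F^2=k!\,\|h_k\|^2$. For $|I|=k$, we write $T_k^h(g_I)$ for its value at $(g_i)_{i\in I}$.

**Divergence.** For a vector field $V$, put $\partial^*V=\langle x,V\rangle-\operatorname{div}V$. If $V\in C_c^1$ and $b\in C^1$, then under $\gamma$,
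$$\mathbb E\langle\nabla b,V\rangle=\mathbb E(b\,\partial^*V),\qquad \mathbb E(\partial^*V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}[(\nabla V)^2].\tag{4}$$

**Mehler's formula.** Let two jointly Gaussian vectors have canonical correlations $\rho_j<1$ and canonical variables $v_j,x_j$. Their joint density relative to the product of their marginals is $\sum_\alpha\prod_j\rho_j^{\alpha_j}\mathrm{He}_{\alpha_j}(v_j)\mathrm{He}_{\alpha_j}(x_j)$, where the Hermite polynomials $\mathrm{He}_k$ are orthonormal.

## Appendix B: Proofs

### B.1 Proof of Lemma 1 and Remark 1

**Step 1: the divergence of the unit normal.** Off the critical set, put $v=\nabla f/|\nabla f|$. Its Jacobian is $J=(I-vv^\top)\nabla^2f/|\nabla f|$. By cyclicity of the trace, $\operatorname{tr}J=\sum_j\kappa_j$ and $\operatorname{tr}J^2=\sum_j\kappa_j^2$. In particular, $w=\partial^*v$ belongs to $L^2(\gamma)$. We claim that
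$$\mathbb Ew^2=1+\mathbb E\sum_j\kappa_j^2\le1+K^2 .\tag{5}$$

Mollify, at scale $r$, the indicator of the points at distance more than $2r$ from the critical set. Multiply the result by $\zeta(rx)$, where $\zeta\in C_c^\infty$ takes values in $[0,1]$ and equals one near zero. This gives smooth cutoffs $\chi=\chi_r$, compactly supported off the critical set, with $\chi\to1$ almost everywhere as $r\to0$.

The first two derivatives of the mollified indicator are $O(r^{-1})$ and $O(r^{-2})$, and they vanish outside a set of measure $o(r^2)$. Hence
$$\mathbb E\big(|\nabla\chi|^2+\|\nabla^2\chi\|_F\big)\to0 .$$

Put $V=\chi v$. Then $\partial^*V=\chi w-\langle\nabla\chi,v\rangle\to w$ in $L^2$, and
$$\operatorname{tr}[(\nabla V)^2]=\chi^2\sum_j\kappa_j^2+\langle\nabla(\chi^2),Jv\rangle+\langle\nabla\chi,v\rangle^2 .$$
The expectation of the last term tends to zero. For the middle term, let $b=\langle\nabla(\chi^2),v\rangle$, which is $C^1$ with compact support off the critical set. We have $\langle\nabla b,v\rangle=v^\top\nabla^2(\chi^2)v+\langle\nabla(\chi^2),Jv\rangle$. Integration by parts gives
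$$\mathbb E\langle\nabla(\chi^2),Jv\rangle=\mathbb E(bw)-\mathbb E\big[v^\top\nabla^2(\chi^2)v\big]\to0 .$$
Passing to the limit in the second identity of (4) proves (5).

**Step 2: surface area.** Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and put $F=\psi\circ f$. Then
$$\mathbb E(\chi|\nabla F|)=\mathbb E\langle\nabla F,V\rangle=\mathbb E\big[(F-\tfrac12)\partial^*V\big]\le\tfrac12\|\partial^*V\| .$$
Fatou's lemma and (5) give $\mathbb E|\nabla F|\le\frac12\sqrt{1+K^2}$.

In the setting of Remark 1, the bound $\Phi'\le(2\pi)^{-1/2}$ and the coarea formula give $\mathbb E|\nabla F|\le\sqrt{2/\pi}\,(1+K)$. This larger bound therefore holds in both cases.

**Step 3: rotation.** We use the classical Maurey–Pisier argument. Put $x_t=x\cos t+\tilde x\sin t$. Its velocity is standard Gaussian and independent of $x_t$. Let $\theta=\arccos e^{-1/N}$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, we have $\theta\le\sqrt{2/N}$. Thus
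$$\mathbb E|F(x')-F(x)|\le\theta\sqrt{2/\pi}\;\mathbb E|\nabla F|\le\frac{2\sqrt2}{\pi}\cdot\frac{1+K}{\sqrt N}.$$
Letting $\psi\to\mathbf 1_{(y,\infty)}$ pointwise proves (1). ∎

### B.2 Proof of Theorem 2

**Step 1: what the weights compute.** Let $h=h_D$. Each $H_I$ has degree at most one in each $X_i$. Averaging over the measurement errors therefore replaces $X_i$ by $\langle g_i,U\rangle$. Moreover, $\Sigma_{ij}=\langle g_i,g_j\rangle$ for $i\ne j$.

Multiplying the generating function by $\exp(-\sum_it_i^2|g_i|^2/2)$ does not change its square-free coefficients, and turns it into $e_z(U)$ with $z=\sum_it_ig_i$. Hence $\mathbb E(H_I\mathbf 1_D)=T^h_{|I|}(g_I)$. For any fixed loadings, we obtain
$$\widehat h(s)=\sum_{|I|\le N}m^{-|I|/2}s_I\,T^h_{|I|}(g_I).\tag{6}$$
Let $\widehat h^{\circ}(s)$ denote the same sum with $\xi_i$ in place of $g_i$.

**Step 2: expansion at a synthetic unit.** Let $h\in L^2(\gamma)$ be arbitrary, and let $Z=m^{-1/2}\sum_i\xi_i$. For $\alpha\in\mathbb N_0^m$, let $h^\alpha$ be the component of $h(Z)$ that has Hermite degree $\alpha_i$ in $\xi_i$ for every $i$. These components are orthogonal. With $k=|\alpha|$,
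$$\mathbf E(h^\alpha)^2=\frac{k!}{\alpha!\,m^k}\|h_k\|^2,\qquad h^{\mathbf 1_I}=m^{-|I|/2}T^h_{|I|}(\xi_I).\tag{7}$$
Indeed, $e_z(Z)=\prod_ie_{z/\sqrt m}(\xi_i)$. This gives the second identity and the polarized form of the first for exponentials. Linearity and density give the general case.

By parity, $h(Z_s)=\sum_\alpha h^\alpha\prod_is_i^{\alpha_i}$. Thus the coefficient of $s_I$ collects those $\alpha$ whose odd entries are exactly at $I$. By (7), $\widehat h^\circ(s)$ is the part of this sum with $\alpha\in\{0,1\}^m$ and $|\alpha|\le N$.

The factor $k!/(\alpha!\,m^k)$ is the probability of occupation numbers $\alpha$ when $k$ balls fall independently and uniformly into $m$ bins. Let $O_k$ be the number of bins with odd occupation.

**Step 3: three estimates.** Put $\lambda_k=\min\{1,(k+1)/N\}$ and $\mathcal E(h)=\sum_k\lambda_k\|h_k\|^2$. For a random function $G(s)=\sum_IG_Is_I$, define
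$$\|G\|_\pm^2=\sum_I\lambda_{|I|}^{\pm1}\,\mathbf EG_I^2 .$$
Parseval's identity and Cauchy–Schwarz give
$$\mathbf E\operatorname{Av}_sG^2\le\|G\|_-^2,\qquad \mathbf E|\operatorname{Av}_s(GG')|\le\|G\|_+\|G'\|_- .\tag{8}$$
We claim that
$$\|h(Z_\cdot)\|_+^2\le\mathcal E(h),\tag{9}$$
$$\mathbf E|\operatorname{Av}_sh(Z_s)-\mathbb Eh(U)|^2\le\|h\|^2/m,\tag{10}$$
$$\|\widehat h-h(Z_\cdot)\|_-^2\le12\,e^{2N\delta}\,\mathcal E(h).\tag{11}$$

The left side of (9) is $\sum_k\|h_k\|^2\,\mathrm E\lambda_{O_k}$, and $O_k\le k$. The left side of (10) is $\sum_{k\ge1}\|h_k\|^2\,\mathrm P(O_k=0)$. Given the first $k-1$ balls, at most one position of the last ball gives $O_k=0$. This proves (9) and (10).

For (11), Step 2 gives $\|\widehat h^\circ-h(Z_\cdot)\|_-^2=\sum_{k\ge1}c_k\|h_k\|^2$, where
$$c_k=\mathrm E\frac{\mathbf 1\{O_k<k\}}{\lambda_{O_k}}\quad(k\le N),\qquad c_k=\mathrm E\frac1{\lambda_{O_k}}\quad(k>N).$$

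*Case $k\le N$.* The difference $k-O_k$ is at most twice the number of pairs of balls sharing a bin. Hence $\mathrm E(k-O_k)\le k(k-1)/m$. For $0\le j<k$ we have $(j+1)(k-j)\ge k$, so $1/\lambda_j\le N(k-j)/k$. Since $m\ge N^2$,
$$c_k\le\frac{N(k-1)}m\le\frac{k-1}N\le\lambda_k .$$

*Case $k>N$.* The mean $\mu_k=\mathrm EO_k=\frac m2(1-(1-2/m)^k)$ increases with $k$. Therefore
$$\mu_k\ge\mu_N\ge N-\frac{N(N-1)}m\ge\frac N2 .$$
The parities of two bins have nonpositive covariance, because $(1-4/m)^k\le(1-2/m)^{2k}$ for $m\ge4$. Thus $\operatorname{Var}O_k\le\mu_k$, and Chebyshev's inequality gives $\mathrm P(O_k<\mu_k/2)\le8/N$. Now $1/\lambda_{O_k}$ is always at most $N$, and it is at most $4$ when $O_k\ge\mu_k/2$. Hence $c_k\le12=12\lambda_k$.

This shows that $\|\widehat h^\circ-h(Z_\cdot)\|_-^2\le12\,\mathcal E(h)$. It remains to compare $\widehat h$ with $\widehat h^\circ$. For $|I|=k\le N$, convexity of the exponential gives
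$$\Big\|\bigotimes_{i\in I}M_i-\mathrm{Id}\Big\|_{\rm op}\le(1+\delta)^k-1\le\lambda_k(e^{N\delta}-1).$$
Every $k$-linear form $T$ satisfies $\mathbf E\,T(\xi_I)^2=\|T\|_F^2$. Since $\binom mk k!\le m^k$, it follows that
$$\|\widehat h-\widehat h^\circ\|_-^2\le(e^{N\delta}-1)^2\,\mathcal E(h).$$
The triangle inequality proves (11).

**Step 4: using curvature.** Let $U'$ be $e^{-1/N}$-correlated with $U$. Since $\lambda_k\le1/N+2(1-e^{-k/N})$, identity (3) gives
$$\mathcal E(h)\le\|h\|^2/N+\mathbb E|h(U)-h(U')|^2.\tag{12}$$
Perturb the private noise in the same way. A basic event is the intersection of at most two threshold events of the structural functions. By Lemma 1, its indicator changes with probability at most $2\tau$. Conditioning on $(U,U')$ and applying Jensen's inequality gives
$$\mathbb E|h_D(U)-h_D(U')|^2\le2\tau,\qquad\text{so}\qquad\mathcal E(h_D)\le3\tau.\tag{13}$$
By symmetry of the $\xi_i$, the law of $\widehat h_D(s)-h_D(Z_s)$ does not depend on $s$. Part (a) now follows from (8), (11) and (13).

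**Step 5: nonlinear functionals.** Write $\mathbf h=(h_{D_j})_j$, $\phi_j=(\partial_j\Psi)\circ\mathbf h$, and $G_j(s)=\widehat h_{D_j}(s)-h_{D_j}(Z_s)$. Each $\partial_j\Psi$ is bounded and Lipschitz, so (12) and (13) give $\mathcal E(\phi_j)\le C_\Psi\tau$. By Taylor's formula and (8),
$$\mathbf E\big|\operatorname{Av}_s[\Psi(\widehat{\mathbf h}(s))-\Psi(\mathbf h(Z_s))]\big|\le\sum_j\|\phi_j(Z_\cdot)\|_+\|G_j\|_-+C_\Psi\sum_j\|G_j\|_-^2 .$$
By (9), (11) and (13), this is at most $C_\Psi e^{2N\delta}\tau$. Finally, apply (10) to $\Psi\circ\mathbf h$ and use $m^{-1/2}\le\tau$. This proves (b). ∎

### B.3 Proof of Theorem 1

**Upper bound.** Given $U$, the variables $A,Y_0,Y_1$ are independent. For the events in (2), therefore,
$$\frac{h_{D_1}(U)\,h_{D_2}(U)}{h_{D_3}(U)}=\mathbb P(A=a'\mid U)\,\mathbb P(Y_0\le y_0\mid U)\,\mathbb P(Y_1\le y_1\mid U).$$
By overlap, $\Theta=\mathbb E\Psi(\mathbf h(U))$. The choice of $N$ gives $N\delta\le1$ and $N^{-1/2}\le\sqrt2(m^{-1/4}+\sqrt\delta)$. Theorem 2(b) and boundedness of $\Psi$ prove (a).

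**Lower bound, Step 1: two models.** By shifting the outcomes, we may take $y_0=y_1=0$. Let $f_A=\varepsilon_A$ be scalar. For $r\in[0,1]$, put
$$S_a=rU_1+\sqrt{1-r^2}\,\varepsilon_{a,1},\qquad Y_a=\phi(S_a,\varepsilon_{a,2}),\qquad \phi(x,t)=\begin{cases}x,&K<1,\\ e^{Kt}\sin Kx,&K\ge1.\end{cases}$$
For $K\ge1$, we have $|\nabla\phi|=Ke^{Kt}$ and $\|\nabla^2\phi\|_{\rm op}=K^2e^{Kt}$. The two arguments of $\phi$ are orthonormal linear functions of the noise. In both cases, there are thus no critical points and at most one nonzero principal curvature, which is bounded by $K$. So Assumption K holds.

Take $\nu_i=0$ and $M_i=\operatorname{diag}(\mu,1,\dots,1)$. The two models are
$$(r,\mu)=(1,\,1-\delta)\qquad\text{and}\qquad(r,\mu)=(r_*,\,1),\quad r_*=(1-\delta)e^{-1/(4\sqrt m)} .$$

**Step 2: they are hard to distinguish.** Let $v\sim N(0,I_m)$ collect the first coordinates of the $\xi_i$. In both models, $\mathbb P(X,A,Y)$ is the same function of the pair
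$$\big(\operatorname{Cov}X,\ \operatorname{Cov}(X,S_a)\big)=(\mathcal W+\mu^2vv^\top,\ r\mu v).$$
Here $\mathcal W$ is a Wishart matrix with $d-1$ degrees of freedom, independent of $v$. Its density $p$ is proportional to $(\det w)^{(d-m-2)/2}e^{-\operatorname{tr}w/2}$.

As $d\to\infty$, we have $d\,\mathcal W^{-1}\to I_m$ in probability. Hence $p(\mathcal W-B)/p(\mathcal W)\to1$ in probability for each fixed symmetric matrix $B$. It follows that $\mathcal W+B$ and $\mathcal W$ have total variation distance tending to zero. By dominated convergence over $v$, the pair above is within $o(1)$ in total variation of $(\mathcal W,r\mu v)$.

With $t=1/(2\sqrt m)$, the Kullback–Leibler divergence of the second law of $r\mu v$ from the first is $\frac m2(e^{-t}-1+t)\le\frac1{16}$. By Pinsker's inequality, for large $d$ the two laws of the pair have total variation distance at most $\frac12$. Le Cam's two-point bound shows that every rule has error at least $\Delta/4$ in one of the models, where $\Delta$ is the difference between their values of $\Theta$.

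**Step 3: their counterfactuals differ.** By symmetry, $\Theta=\frac14(1-\mathbb P(Y_0Y_1<0))$. In the first model, $\mathbb P(Y_0Y_1<0)=0$. In the second, $S_0$ and $S_1$ have correlation $r_*^2$, and $1-r_*^2\ge c(\delta+m^{-1/2})$.

If $K<1$, then $\mathbb P(Y_0Y_1<0)=\arccos(r_*^2)/\pi\ge\sqrt{1-r_*^2}/\pi$.

If $K\ge1$, put $S_\pm=(S_0\pm S_1)/2$. These variables are independent, with variances $(1\pm r_*^2)/2$, and
$$\sin KS_0\,\sin KS_1=\sin^2KS_+-\sin^2KS_- .$$
The Gaussian variable $KS_+$ has variance at least $\frac12$, so its density modulo $\pi$ is bounded below by an absolute constant. Consequently,
$$\mathbb P(Y_0Y_1<0)\ge c\,\mathbb E|\sin KS_-|\ge c\min\{1,K\sqrt{1-r_*^2}\}.$$
In both cases, $\Delta\ge cR$. ∎

### B.4 Proofs of the Corollaries

**Corollary 1.** The query equals
$$y_+-\frac1{p_B}\int_{y_-}^{y_+}\mathbb P(A=a',\,Y_{a'}\in B,\,Y_a\le y)\,dy .$$
The integrand is a difference of two values of $\Theta$. Replace each by (2), and apply Theorem 1(a), Fubini's theorem and Markov's inequality. ∎

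**Corollary 2.** Let $D=\{A=a,Y\le y\}$. Almost surely, $h_D(Z_s)$ is zero if $f_Y(a,Z_s)>y$, and at least $\eta$ otherwise. The indicator defining $\widehat Y_a(s)$ can therefore differ from $\mathbf 1\{f_Y(a,Z_s)>y\}$ only if $|\widehat h_D(s)-h_D(Z_s)|\ge\eta/2$. By Theorem 2(a), this has probability at most $144\,\eta^{-2}e^{2N\delta}\tau$. Integrate over $y$. ∎

### B.5 Proof of Proposition 1

Both claims are trivial for bounded $m$, so assume $m\ge2^7$.

**(a)** Let $m'=\lfloor(m-1)/2\rfloor$, and put
$$\widehat\sigma^2=\frac1{m'}\sum_{i=2}^{m'+1}\frac{\Sigma_{1i}^2}{\Sigma_{11}} .$$
Conditioning on $\xi_1$ shows that $\chi=\sqrt{m'}\,\widehat\sigma/\sigma$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^{m'}$. Gaussian concentration gives $\mathbf Ee^{4|\chi-\sqrt{m'}|}\le C$.

Divide $m'$ of the unused proxies by $\widehat\sigma$, and apply (2) to them with $N=\lfloor\sqrt{m'}\rfloor$. Conditionally on $\widehat\sigma$, they satisfy Definition 2 with $\delta=|\sigma/\widehat\sigma-1|$. On the event $\widehat\sigma\ge\sigma/2$, we have $N\delta\le2|\chi-\sqrt{m'}|$. By Theorem 2(b), this event contributes at most $C_\eta(1+K)m^{-1/4}$ to the error. Its complement has probability at most $Ce^{-2\sqrt{m'}}$, and the rule is bounded.

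**(b)** Let $N=\lfloor m^{1/7}\rfloor$. Form $m'=N^2$ disjoint groups of $b=N^5$ proxies. Replace each group by its sum divided by $\sqrt b$, and call the new loadings $\bar g_i$. Apply (2) to these $m'$ proxies with this $N$.

If the $\bar g_i$ were Gaussian, Theorem 1(a) and boundedness would give a mean squared error of at most $C_\eta(1+K)N^{-1/2}$. We compare with that case by Lindeberg's method. Write
$$(\widehat\Theta-\Theta)^2=\operatorname{Av}_{s,s'}\phi\big(\widehat{\mathbf h}(s),\widehat{\mathbf h}(s')\big),\qquad\phi(x,x')=(\Psi(x)-\Theta)(\Psi(x')-\Theta).$$
The second derivatives of $\phi$ are bounded by $C_\eta$.

Fix $s,s'$, and replace the $\bar g_i$ by standard Gaussian vectors one at a time. By (6), given the other vectors, the argument of $\phi$ is a constant plus $\Lambda_i\bar g_i$, for a $6\times d$ matrix $\Lambda_i$. Put $\sigma_i=\|\Lambda_i\|_F$. All the vectors are independent, centered and isotropic, so orthogonality gives
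$$\sum_i\mathbf E\sigma_i^2=2\sum_{j=1}^3\sum_{k\le N}k\binom{m'}k\frac{k!}{(m')^k}\,\|(h_{D_j})_k\|^2\le6N .$$

Condition on the other vectors. Minkowski's inequality gives $\mathbf E|\Lambda_ig|^3\le L\sigma_i^3$ for each loading $g$ in group $i$. Convolving $\phi$ with $N(0,r^2I_6)$ changes it by at most $C_\eta r^2$ and bounds its third derivatives by $C_\eta/r$.

Now replace the $b$ summands of $\bar g_i$ by Gaussians, one at a time. The first two moments match and $L\ge1$, so Taylor's formula bounds the total change by
$$C_\eta\big(r^2+L\sigma_i^3b^{-1/2}/r\big).$$
Taking $r=\sigma_ib^{-1/6}$ gives $C_\eta L\sigma_i^2b^{-1/3}$. Summing over $i$ gives $C_\eta LN^{-2/3}$. The mean squared error is thus at most $C_\eta(L+K)N^{-1/2}$. ∎

### B.6 Proof of Theorem 3

**(a)** By Theorem 1(a), there is $2\le N\le C_\eta(1+K)^2/\epsilon^2$ such that (2) has error at most $\epsilon/2$ with $m=N^2$. Each $\widehat h_D(s)$ is a polynomial in the moments $\mathbb E(\mathbf 1_D\prod_{i\in I}X_i)$ with $|I|\le N$ and the $\Sigma_{ij}$ with $i\ne j$. Replace these moments by sample averages.

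Express the polynomial through the normalized proxies $X_i/\sqrt d$. Its coefficients are then at most $C_Nd^{N/2}$. For $|I|\le N$,
$$\mathbf E\,\mathbb E\prod_{i\in I}\frac{X_i^2}{d}\le\mathbb E\big(|U|^2/d+1\big)^{|I|}\le C_N .$$
Apply Markov's and Chebyshev's inequalities. Outside an event of any prescribed probability $\alpha$, all normalized moments are bounded by $C_{N,\alpha}$ and are estimated within $C_{N,\alpha}n^{-1/2}$. Each $\widehat h_{D_j}(s)$ is then estimated within $C_{N,\alpha}(d^N/n)^{1/2}$. Since $\Psi$ is bounded and Lipschitz, taking $\alpha$ small and then $n/d^N$ large proves (a).

**(b) Step 1: the mechanism.** Let $k=\lceil K^2\rceil$. Arrange the first $k\ell$ coordinates of $U$ in a $k\times\ell$ array $V$, and put
$$f(V)=\sum_{j=1}^{\ell}\prod_{i=1}^kV_{ij}.$$
For $k=1$, this function is linear. For $k\ge2$ and $\ell\geq2$, its critical set is a finite union of subspaces of codimension $2\ell\ge4$.

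Let $P_j$ and $Q_j$ be the squared norms of the gradient and the Hessian of the $j$th product, using the Frobenius norm for the Hessian. Then $\mathbb EP_j=k$ and $\mathbb EQ_j=k(k-1)$. The mean sum of squared curvatures is at most
$$\mathbb E\frac{\sum_jQ_j}{\sum_jP_j}\le k(k-1)\;\mathbb E\frac{\ell}{P_2+\dots+P_\ell}.$$
We have $\mathbb EP_1^{-1/4}<\infty$, because $P_1\ge\prod_{i\ge2}V_{i1}^2$. For $t\ge8$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb E\Big(\frac t{P_1+\dots+P_t}\Big)^2\le\big(\mathbb EP_1^{-2/t}\big)^t\le\big(\mathbb EP_1^{-1/4}\big)^8 .$$
By uniform integrability and the law of large numbers, the curvature bound tends to $k-1<K^2$ as $\ell\to\infty$. Fix $\ell=\ell(K)$ such that $f$ has curvature at most $K$. The two SCMs have $f_A=\varepsilon_A$, $Y_0=f(V)$ and $Y_1=\pm f(V)$.

**Step 2: indistinguishability.** Measurement error can only decrease total variation, so take $\nu_i=0$. The loadings span a uniformly random $m$-dimensional subspace. Hence the largest canonical correlation $\rho$ between $V$ and $X$ satisfies $\mathbf E\rho^2\le k\ell m/d$.

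Let $\phi$ be a test function with $|\phi|\le1$. The function $\phi(x,f(V))-\phi(x,-f(V))$ changes sign when any row of $V$ is negated. A monomial of degree less than $k$ omits some row. For each $x$, the function is therefore orthogonal to every polynomial in $V$ of degree less than $k$. When $\rho\le\frac12$, Mehler's formula and Cauchy–Schwarz give
$$\big|\mathbb E\phi(X,f(V))-\mathbb E\phi(X,-f(V))\big|\le2\Big(\sum_{\alpha\in\mathbb N_0^{k\ell},\,|\alpha|\ge k}\rho^{2|\alpha|}\Big)^{1/2}\le C_K\rho^k .$$
Given such loadings, the two samples have total variation distance at most $\min\{1,C_Kn\rho^k\}$. Since $\rho=O(d^{-1/2})$ in probability and $n=o(d^{k/2})$, the distance tends to zero after averaging over the loadings. ∎
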